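# Label Noise Explains Image Recovery by Guided Backpropagation in a Fully Trained Three-Layer CNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided backpropagation (GBP) reproduces the input image when a network has random weights. Whether it still does so once training has chosen every weight has remained a matter of experiment and heuristics. We prove that it does in a CNN with one hidden layer and global average pooling, trained to global optimality under a weight-norm budget. The data consist of isotropic, non-overlapping patches and labels with independent additive noise. Suppose the trained norm exceeds that of the target by a large fixed power of the dimension, and the fit stops short of interpolation. Then, with high probability, GBP of every minimizer equals the input up to a scale and an input-independent offset. The relative root-mean-square error is $O(\log m/\sqrt p)$ for $m$ examples and filter size $p$. The result covers networks that memorize random labels and networks that provably learn their task. Its cause is that optimally trained filters cannot break the rotational symmetry of the inputs.

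## 1. Introduction

Convolutional neural networks (CNNs) are often inspected by sending a signal from a class logit back to the pixels. The saliency map (Simonyan et al., 2013) sends the gradient. DeconvNet (Zeiler & Fergus, 2014) and guided backpropagation (GBP; Springenberg et al., 2014) discard negative backward signals on the way and produce much cleaner pictures. These pictures are useful only if they depend on what the network has learned.

Nie, Zhang and Patel (2018) argued that GBP mainly reconstructs its input. They derived this for a three-layer CNN with independent Gaussian weights and treated trained weights heuristically. Zheng et al. (2025) extended the calculation to isotropic random weights and to other backward rules. Sixt et al. (2020) explained the class-insensitivity of rules that multiply nonnegative matrices, a family that does not include GBP.

The networks one wants to explain, however, are trained, and the recovery theorems above rest on a law of large numbers over independent filters. A minimizer of a regularized loss owes nothing to its initialization. Its filters depend on one another and on the labels, and it need not be unique. Is image recovery only a remnant of random initialization, or can training itself produce it?

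The question is about the geometry of trained filters. Maennel et al. (2020) used symmetry to describe their covariance under random labels, averaged over training runs. Such an average says little about one network: a single uniformly random filter is isotropic on average. Symmetry results for mean-field networks (Hajjar & Chizat, 2022; Maass & Fontbona, 2024) require an invariant objective, which a finite sample does not provide. Defilippis et al. (2025) describe how noise creates a bulk in the trained weight spectrum of diagonal and quadratic networks. We know of no earlier isotropy theorem for the empirical minimizers of a ReLU network.

**Our contributions.** We prove image recovery, up to a fixed offset, for every fully trained three-layer CNN that has large norm and does not interpolate (Theorem 1). The setting is global average pooling, isotropic patches and noisy labels. Nothing is assumed about the initialization, the optimizer or the distribution of the weights. The theorem applies to networks whose test loss is nearly the best possible (Proposition 1), so accuracy does not make GBP informative.

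Its source is a structural result: the trained filters put almost no weight on any member of a large prescribed family of rare sets (Theorem 2). For general noisy images and arbitrary weights in one hidden layer, we prove a weaker statement. If the weight norm greatly exceeds the typical logit, then GBP barely distinguishes a logit from its negative (Theorem 3).

## 2. Backpropagation-based Visualizations

We first fix the model and then recall the observations to be explained.

### 2.1 Formal Definitions

An image $x\in\mathbb R^d$ consists of non-overlapping patches $y^{(1)},\dots,y^{(J)}\in\mathbb R^p$, so $d=pJ$. Write $\sigma(t)=\max(t,0)$, and let $|\cdot|$ be the Euclidean norm. As in Nie et al., "three-layer" counts the input, one convolutional layer and the output. With global average pooling, a logit is

$$f(x)=\frac1J\sum_{i=1}^N\sum_{j=1}^J V_i\,\sigma(w_i\cdot y^{(j)}).$$

GBP rectifies the signal arriving at each ReLU. Its output on patch $j$ is therefore

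$$s^{\rm GBP}(x)^{(j)}=\frac1J\sum_{i=1}^N\sigma(V_i)\,w_i\,\mathbb I(w_i\cdot y^{(j)}>0).\tag{1}$$

The *norm* of the network is $\|f\|=\sum_i|V_i||w_i|$. It is the smallest value of the weight-decay penalty $\frac12\sum_i(V_i^2+|w_i|^2)$ over rescalings of the units (Neyshabur et al., 2015).

### 2.2 Empirical Observations

GBP maps of trained networks resemble the input and change little with the class (Mahendran & Vedaldi, 2016; Nie et al., 2018). They retain the structure of the input even when the network is trained on random labels (Adebayo et al., 2018). The results below give a setting in which these behaviors follow from training.

## 3. Theoretical Explanations

We begin with isotropic patches and then turn to fixed test images, paired filters and general image distributions. Throughout, $C$ and $c$ denote positive absolute constants.

### 3.1 A Trained Three-Layer CNN

The training images $x_1,\dots,x_m$ have independent patches, uniform on the unit sphere $\mathbb S\subset\mathbb R^p$. Their labels are

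$$\zeta_s=f^*(x_s)+\xi_s .$$

The target $f^*$ is any fixed network of the above form. The noise variables are i.i.d., independent of the images, centered, and bounded by $1$ in absolute value. Random labels correspond to $f^*=0$. We assume that

$$p\text{ exceeds an absolute constant},\qquad d^{600}\le m\le e^{\sqrt p}.\tag{2}$$

The exponents in this paper have not been optimized.

We use the Huber loss, $\ell(r)=r^2/2$ for $|r|\le1$ and $\ell(r)=|r|-1/2$ otherwise. The training loss is $\hat L(f)=\frac1m\sum_s\ell(\zeta_s-f(x_s))$.

A network of norm $R$ is *fully trained* if

$$\hat L(f)\le\hat L(g)+d^{-80}\min(1,R/\sqrt m)$$

for every network $g$, of any width, with $\|g\|\le R$. By Carathéodory's theorem, $m+1$ filters suffice to match any such $g$ on the training set within the same budget. Hence, when $N\ge m+1$, every global minimizer under a norm budget or under weight decay is fully trained.

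The first lemma reduces GBP to two moments of the filters. Put $R_+=\sum_i\sigma(V_i)|w_i|$, and let $\mu$ give mass $\sigma(V_i)|w_i|/R_+$ to $w_i/|w_i|$. Let $c_p=\mathbb E|w\cdot y|$ for a unit vector $w$ and uniform $y\in\mathbb S$.

**Lemma 1.** *For any weights with $R_+>0$, there is a vector $b$, independent of $x$, such that*

$$s^{\rm GBP}(x)=b+\frac{c_pR_+}{2J}\big(x+\operatorname{err}(x)\big),\tag{3}$$

*where, for a test image with uniform patches (so that $|x|^2=J$),*

$$\frac{\mathbb E|\operatorname{err}(x)|^2}{|x|^2}\le p\,\Big\|\int ww^Td\mu-\frac Ip\Big\|_F^2+p\iint(w\cdot w')^4\,d\mu\,d\mu .$$

*Proof.* See Appendix A. $\square$

#### 3.1.1 Guided Backpropagation

Our main result shows that training makes both terms small.

**Theorem 1.** *Assume (2). With probability at least $1-e^{-p/2}$ over the training set, every fully trained network with*

$$\|f\|\ge d^{300}(1+\|f^*\|)\qquad\text{and}\qquad\hat L(f)\ge1/p\tag{4}$$

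*satisfies (3) with*

$$\frac{\mathbb E|\operatorname{err}(x)|^2}{|x|^2}\le\frac{C\log^2m}{p}.\tag{5}$$

The target enters only through its norm. Suppose $K$ logits are trained, each with its own budget. With probability at least $1-Ke^{-p/2}$, all those satisfying (4) have the same visualization, up to offset, scale and the error (5). A network trained on random labels has this visualization too.

Some condition like (4) is needed. If $f^*$ is one filter with a positive output weight and there is no noise, then $f^*$ is fully trained and its GBP map is its gradient. The next statement shows that (4) holds over a wide range of budgets, including budgets at which learning succeeds.

**Proposition 1.** *Assume (2). The event in Theorem 1 can be chosen so that the following also holds. Let $R\ge d^{300}(1+\|f^*\|)$, and let $f$ minimize $\hat L$ subject to $\|f\|\le R$.*

1. *Either $\hat L(f)<1/p$, or $f$ satisfies (4) and hence (5).*
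2. *If $\mathbb E\xi^2\ge4/p$ and $R\le\sqrt m/p^3$, then $f$ satisfies (4) and (5). Moreover, its test loss is within $4pR/\sqrt m$ of the smallest test loss of any function.*

*Proofs.* See Appendix B for Theorem 1 and Appendix D for Proposition 1. $\square$

In particular, networks trained on $f^*$ and on $-f^*$ can both have vanishing excess test loss while the input-dependent parts of their GBP maps agree.

#### 3.1.2 The Trained Filters

Call a Borel set $S\subset\mathbb S$ *rare* if the points within distance $2/p$ of $S\cup(-S)$ have uniform measure at most $m^{-21}$. Random filters would avoid such a set. Trained filters nearly do, for exponentially many sets at once.

**Theorem 2.** *Assume (2), and fix a family $\mathcal S$ of at most $\exp(d^3)$ rare sets. With probability at least $1-e^{-p/2}$, every fully trained network satisfying (4) has $R_+\ge\|f\|/3$ and*

$$\sum_{i:\ w_i/|w_i|\in S}|V_i||w_i|\le\frac{2\|f\|}{p^2}\qquad\text{for all }S\in\mathcal S.$$

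*Proof.* See Appendix C. $\square$

The idea is as follows. Subtracting the target leaves a network that fits pure noise almost optimally. Suppose that it could favor a rare set. The best loss among networks favoring a given set is sharply concentrated, and its law does not change when the set is rotated. So the same training set would admit near-optimal networks favoring each of many rotated copies.

Their average is again near-optimal, and part of its weight is spread very thinly over the sphere. Reweighting that part reduces the loss on many new examples at essentially no cost in norm or in the old fit. The expected optimal training loss would then decrease as examples are added, which is impossible.

The proof uses the convex formulation of wide networks (see Bach, 2017). Adding fresh examples is in the spirit of the cavity method (Mézard et al., 1987). Exploiting many near-optima through an independent perturbation also has a precedent in the study of Gaussian fields (Chatterjee, 2014; Ding et al., 2015).

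### 3.2 Extensions

#### 3.2.1 Fixed Test Images

The test image need not resemble the training data.

**Corollary 1.** *Assume (2) and $f^*=0$. Suppose that rotating all training patches rotates the filters returned by the algorithm in the same way, in distribution. Let $\mathcal E$ be the event that the returned network satisfies (5). Then every fixed image $x$ with unit-norm patches satisfies*

$$\mathbb E\big[|\operatorname{err}(x)|^2\,\mathbb I_{\mathcal E}\big]\le C|x|^2\log^2m/p,$$

*where the expectation is over training.*

*Proof.* See Appendix D. $\square$

A network trained in this way on noise therefore displays a photograph it has never seen, with each patch normalized.

#### 3.2.2 Paired Filters

Suppose the architecture, including the target, pairs each filter with its negative and gives the two the same output weight. This replaces $\sigma(t)$ by $|t|/2$.

Appendix C uses the activation only through its bound, its Lipschitz constant, its vanishing at zero, and its integrals against even functions. These properties are preserved, so Theorems 1 and 2 hold for the paired architecture. There $\mu$ is symmetric, and the offset $b$ is zero.

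#### 3.2.3 General Images and Arbitrary Weights

Without isotropy we do not prove image recovery, but a form of decision-blindness survives. Any bias-free network with one hidden ReLU layer can be written as $f(x)=\sum_ia_i\sigma(u_i\cdot x)$ with unit vectors $u_i$. This includes overlapping patches and a dense output layer. Let $s_+$ and $s_-$ be the GBP maps of $f$ and $-f$, and put $R=\sum_i|a_i|>0$.

**Theorem 3.** *Let $x=x_0+\eta g$, where $x_0$ is any centered random image with finite second moment, $g$ is an independent standard Gaussian vector, and $\eta>0$. For any weights,*

$$\frac{\|s_+-s_-\|_{L^2}}{\|s_++s_-\|_{L^2}}\le C\,\frac{\|x\|_{L^2}}{\eta}\Big(\frac{\mathbb E|f(x)|}{\eta R}\Big)^{1/4}.$$

*Proof.* See Appendix E. $\square$

## 4. Conclusions

In the model studied here, image recovery by GBP needs no random weights. Fitting label noise with spare norm spreads the filters of every optimal network evenly enough for GBP to return the input, even when the task has been learned.

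The recovery theorem is limited to one hidden layer, isotropic non-overlapping patches and very large polynomial sample sizes. It assumes near-global optimality and does not show that a given algorithm attains it. It does not cover exact interpolation, and for unpaired filters it does not show that the offset is small. Extending it to natural image statistics and to deep networks remains open.

# Appendix

## A. Proof of Lemma 1

Write $\mathbb I(t>0)=(1+\operatorname{sgn}t)/2$, with $\operatorname{sgn}0=-1$. Then (1) equals

$$\frac{R_+}{2J}\Big(\int w\,d\mu+F(y^{(j)})\Big),\qquad F(y)=\int w\operatorname{sgn}(w\cdot y)\,d\mu .$$

The first term defines $b$. The $j$-th patch of $\operatorname{err}(x)$ is $F(y^{(j)})/c_p-y^{(j)}$.

Since $\mathbb E\,F(y)\cdot y=c_p$, we have $\mathbb E|F(y)-c_py|^2=\mathbb E|F(y)|^2-c_p^2$. Put $t=w\cdot w'$ and $\Lambda=\int ww^Td\mu-I/p$. The classical arcsine identity and the bound $t\arcsin t\le t^2+t^4$ give

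$$\mathbb E|F(y)|^2=\frac2\pi\iint t\arcsin t\,d\mu\,d\mu\le\frac2\pi\Big(\frac1p+\|\Lambda\|_F^2+\iint t^4d\mu\,d\mu\Big).$$

For a standard Gaussian $g\in\mathbb R^p$, we have $c_p=\sqrt{2/\pi}/\mathbb E|g|\ge\sqrt{2/(\pi p)}$. Subtracting $c_p^2$ and dividing by it proves the lemma. $\square$

## B. Proof of Theorem 1

Let $\mathcal B$ be the set of symmetric traceless matrices with $\|B\|_F\le1$. For $B\in\mathcal B$, Bernstein's inequality gives $\|g^TBg\|_{L^q}\le Cq$ for $q\ge1$. The variables $|g|$ and $w=g/|g|$ are independent, and $\mathbb E|g|^{2q}\ge p^q$. Hence $\|w^TBw\|_{L^q}\le Cq/p$.

The function $w^TBw$ is even and $2$-Lipschitz on $\mathbb S$. Markov's inequality with $q=21\log m$ therefore shows that

$$S_B=\{w:|w^TBw|\ge\delta\},\qquad\delta=C_1\log m/p,$$

is rare for a large absolute constant $C_1$.

Apply Theorem 2 to the sets $S_B$, with $B$ in a $1/p$-net of $\mathcal B$. The net has at most $(3p)^{p^2}\le\exp(d^3)$ elements. Using $R_+\ge\|f\|/3$, we obtain

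$$\mu\{|w^TBw|\ge2\delta\}\le6/p^2\qquad\text{for every }B\in\mathcal B .$$

If $\Lambda\ne0$, the choice $B=\Lambda/\|\Lambda\|_F$ gives

$$\|\Lambda\|_F=\int w^TBw\,d\mu\le2\delta+6/p^2\le3\delta .$$

For each unit vector $w'$, the choice $B=w'w'^T-I/p$ gives

$$\int(w\cdot w')^4d\mu(w)\le9\delta^2+6/p^2\le10\delta^2 .$$

Lemma 1 now bounds the relative squared error by $19p\delta^2$. $\square$

## C. Proof of Theorem 2

Sections C.1–C.4 treat pure noise, and Section C.5 restores the target. We use freely that $d\ge p$ is large and that $e^{-cp}$ is smaller than any fixed negative power of $m$.

### C.1 Notation and Concentration

Put $\phi_w(x)=J^{-1}\sum_j\sigma(w\cdot y^{(j)})\in[0,1]$. A measure $\nu$ on pairs $\theta=(w,\varepsilon)\in\mathbb S\times\{\pm1\}$ defines

$$f_\nu=\int\varepsilon\,\phi_w\,d\nu .$$

A network corresponds to the measure with mass $|V_i||w_i|$ at $(w_i/|w_i|,\operatorname{sgn}V_i)$. Let $\mathcal M_R$ be the set of nonnegative measures of mass at most $R$. A signed measure of total variation at most $R$ defines the same function as a member of $\mathcal M_R$: flip $\varepsilon$ on its negative part. Define

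$$\hat Q(\nu)=\frac1m\sum_s\ell(\xi_s-f_\nu(x_s)),\qquad Q(\nu)=\mathbb E_{x,\xi}\,\ell(\xi-f_\nu(x)),$$

$$M(\mathcal C)=\inf_{\nu\in\mathcal C}\hat Q(\nu),\qquad M_R=M(\mathcal M_R),\qquad v_R=\mathbb EM_R .$$

The functions $f_\nu$ form a separable set in the supremum norm. Infima can thus be taken over countable subsets, and near-minimizers can be chosen measurably.

Until Section C.5, assume $d^{300}\le R\le R_{\max}:=\lceil d^9\sqrt m\rceil$ and put $\rho=R/\sqrt m$. Then $m^{-1/2}\le\rho\le2d^9$ and $R\le m$.

By the contraction inequality, the worst-case Rademacher complexity of $\{f_\nu:\nu\in\mathcal M_R\}$ is at most $2\rho$. The losses lie in $[0,2R]$. For $D_R=\sup_{\mathcal M_R}|\hat Q-Q|$, symmetrization and McDiarmid's inequality give

$$\mathbb ED_R\le p\rho,\qquad\mathbb P(D_R>p\rho)\le e^{-p}.\tag{6}$$

We use two further published inequalities.

**Smooth losses** (Srebro et al., 2010, Theorem 1). Let a nonnegative loss have an $H$-Lipschitz derivative and be bounded by $U$ on a class with worst-case Rademacher complexity $\mathfrak R$. With probability at least $1-e^{-u}$, every member of the class, with empirical loss $\hat L$, has population loss at most

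$$\hat L+C\sqrt{\hat L}\Big(\sqrt H\,\mathfrak R\log^{3/2}m+\sqrt{Uu/m}\Big)+C\big(H\mathfrak R^2\log^3m+Uu/m\big).\tag{7}$$

**Suprema** (a consequence of Talagrand, 1996, Theorem 1.4). Let $Z=\sup_g\sum_sg(X_s)$, where the $X_s$ are independent and $g$ ranges over a countable class with $|g|\le U$. Put $W=\mathbb E\sup_g\sum_sg(X_s)^2$. Then

$$|Z-\mathbb EZ|\le C(\sqrt{Wu}+Uu)$$

with probability at least $1-Ce^{-u}$.

Let $\mathcal N=\{\nu\in\mathcal M_R:Q(\nu)\le d^{11}\}$. For a fixed nonempty $\mathcal C\subset\mathcal N$, apply the last inequality to the negative losses. We may take $U=2R$, and (6) gives $W\le4Rmd^{11}$. With $u=d^{86}$, the deviation of $M(\mathcal C)$ is at most $C\rho(d^{49}/\sqrt R+d^{86}/\sqrt m)$. Therefore

$$\mathbb P\big(|M(\mathcal C)-\mathbb EM(\mathcal C)|>d^{-80}\rho\big)\le C\exp(-d^{86}).\tag{8}$$

Both $M(\mathcal N)$ and $M_R$ lie in $[0,1/2]$, and they agree when $D_R\le p\rho$. It follows that

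$$M_R\le v_R+2d^{-80}\rho\quad\text{with probability at least }1-2e^{-p}.\tag{9}$$

### C.2 Spread Filters Can Fit Isolated Points

Call a probability measure $\pi$ on $\mathbb S\times\{\pm1\}$ *spread* if, for every $w_0\in\mathbb S$,

$$\pi\{\min(|w-w_0|,|w+w_0|)\le1/p\}\le m^{-20}.$$

The uniform measure $\pi_0$ is spread. Let $\psi(z)=-\cos(p^4z)$.

**Lemma 2.** *Let $y$ be uniform on $\mathbb S$, and let $z$ be its first coordinate.*

*(a) If $\pi$ is spread and $|a(\theta)|\le1$, then $\mathbb E_y\big|\int a(\theta)\psi(w\cdot y)\,d\pi\big|\le2m^{-10}$.*

*(b) $\kappa:=\mathbb E\,\sigma(z)\psi(z)\ge p^{-8}$.*

*Proof.* (a) In terms of the Bessel function $\mathsf J$,

$$\Phi(u):=\mathbb E\cos(uz)=\Gamma(p/2)(2/u)^{p/2-1}\mathsf J_{p/2-1}(u).$$

Since $|\mathsf J_{p/2-1}|\le1$, we have $|\Phi(u)|\le(p/u)^{p/2-1}\le m^{-20}$ for $u\ge p^3$. Moreover,

$$\mathbb E\,\psi(w\cdot y)\psi(w'\cdot y)=\tfrac12\Phi(p^4|w-w'|)+\tfrac12\Phi(p^4|w+w'|).$$

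This has absolute value at most $m^{-20}$ outside a set of pairs of $\pi\otimes\pi$-measure at most $m^{-20}$. So the integral in (a) has second moment at most $2m^{-20}$.

(b) The density of $z$ is $q_0(1-z^2)^{(p-3)/2}$, with $q_0\ge2$. Let $g(z)$ be $z$ times this density. Then $g(0)=0$, $g'(0)=q_0$, $g(1)=g'(1)=g''(1)=0$ and $|g'''|\le Cq_0p^3$. Three integrations by parts give

$$\kappa=q_0p^{-8}-p^{-12}\int_0^1g'''(z)\sin(p^4z)\,dz\ge q_0p^{-8}(1-C/p)\ge p^{-8}.\qquad\square$$

Define

$$k_\pi(x',x)=\int\psi(w\cdot y'^{(1)})\phi_w(x)\,d\pi,\qquad A_\pi(x)=k_\pi(x,x),\qquad A_*=\kappa/J\ge d^{-8}.$$

For spread $\pi$ and every fixed $x$, Lemma 2(a) gives

$$\mathbb E_{x'}|k_\pi(x',x)|\le2m^{-10}.\tag{10}$$

In $A_{\pi_0}$, the first patch contributes exactly $A_*$. The other patches are independent of the first, so Lemma 2(a) also gives

$$\|A_{\pi_0}-A_*\|_{L^1}\le2m^{-10}.\tag{11}$$

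**Lemma 3.** *$v_{R_{\max}}<1/(2p)$.*

*Proof.* Take $g=A_*^{-1}\sum_s\xi_sk_{\pi_0}(x_s,\cdot)$. By (10) and (11), $\mathbb E|g(x_s)-\xi_s|\le2d^8m^{-9}$.

The function $g$ is represented by the signed density $\varepsilon A_*^{-1}\sum_s\xi_s\psi(w\cdot y_s^{(1)})$ with respect to $\pi_0$. The noise is centered and independent, so the total variation has second moment at most $md^{16}$. It exceeds $R_{\max}$ with probability at most $d^{-2}$, and in that case we use the zero network. Thus $v_{R_{\max}}\le d^{-2}/2+2d^8m^{-9}$. $\square$

### C.3 Spread Filters Are Suboptimal

**Lemma 4.** *Suppose $v_R\ge1/(2p)$. Let $\nu\in\mathcal M_R$ and a spread measure $\pi$ depend measurably on the training set and always satisfy*

$$p^{-2}R\,\pi\le\nu,\qquad\|A_\pi-A_*\|_{L^1}\le2d^{-41}.$$

*Then $\mathbb E\hat Q(\nu)\ge v_R+d^{-74}\rho$.*

*Proof.* Write $v=v_R\le1/2$ and $\mathbb E\hat Q(\nu)=v+\gamma$, where $\gamma\ge0$. Suppose that $\gamma<d^{-74}\rho$. In particular, $\gamma\le v^2/4$. Set

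$$\tau=d^{20}\rho\le2d^{29},\qquad n=\lfloor md^{-61}\rfloor,\qquad G=\frac{\tau}{(1+\tau)p^2}\ge\frac{d^{-11}\rho}{3}.$$

We will modify $\nu$ to lower its loss on $n$ new examples by $cG$ each.

*Step 1: the residuals are not all small.* Let $r_s=\xi_s-f_\nu(x_s)$ and $\chi=\mathbb E\frac1m\sum_s\min(r_s^2,1)$. The measure $(1-v)\nu$ has residuals $(1-v)r_s+v\xi_s$. Convexity and smoothness of $\ell$ give

$$\ell((1-v)r+v\xi)\le(1-v)\ell(r)+v\min(|r|,1)+v^2/2 .$$

Since $(1-v)\nu\in\mathcal M_R$, we get $v\le(1-v)(v+\gamma)+v\sqrt\chi+v^2/2$. Hence $\chi\ge v^2/16\ge1/(64p^2)$.

*Step 2: a smoothed loss is smaller on new data.* Define

$$\ell_\tau(r)=\begin{cases}\dfrac{r^2}{2(1+\tau)},&|r|\le1+\tau,\\[2mm]|r|-\dfrac{1+\tau}2,&|r|>1+\tau,\end{cases}\qquad\Delta(r)=\tau\ell_\tau'(r).$$

Direct substitution shows that

$$|\Delta(r)|\le\tau,\qquad\ell(r-\Delta(r))\le\ell_\tau(r).\tag{12}$$

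The difference $\ell-\ell_\tau$ is nondecreasing in $|r|$ and equals $\frac{\tau r^2}{2(1+\tau)}$ for $|r|\le1$. By Step 1, the expected empirical $\ell_\tau$-loss of $\nu$ is therefore at most $v+\gamma-G/128$.

Apply (7) to $\ell_\tau$ with $H=1/(1+\tau)$, $U=2R$ and $u=p$. In expectation, the population loss exceeds the empirical loss by at most

$$C\Big(\frac{p\rho}{\sqrt{1+\tau}}+\frac{p^2\rho^2}{1+\tau}+\rho\sqrt{\frac pR}+\frac{p\rho}{\sqrt m}+Re^{-p}\Big).$$

The first two terms in parentheses are at most $Cd^{-5/2}G$ and $Cd^{-7}G$. Each of the others is at most $d^{-100}\rho$. So, for an independent example $(x',\xi')$,

$$\mathbb E\,\ell_\tau(\xi'-f_\nu(x'))\le v+\gamma-G/200.\tag{13}$$

*Step 3: reweighting realizes the corrections.* Draw new examples $(x_l',\xi_l')$ for $l\le n$, and put $\Delta_l=\Delta(\xi_l'-f_\nu(x_l'))$. Define

$$h(\theta)=\frac{\varepsilon p^2}{RA_*}\sum_{l\le n}\Delta_l\,\psi(w\cdot y_l'^{(1)}),\qquad\nu'=\nu+p^{-2}R\,h\,\pi .$$

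Then

$$f_{\nu'}=f_\nu+A_*^{-1}\sum_l\Delta_l\,k_\pi(x_l',\cdot).$$

In this step and the next, expectations are conditional on the old examples. Note that $n\tau/A_*\le m$.

At an old example, (10) shows that the expected absolute change of the function is at most $2m^{-9}$. At $x_l'$, the same bound holds for the sum of the terms with index other than $l$. The remaining term is $\Delta_lA_\pi(x_l')/A_*$. Its expected distance from $\Delta_l$ is at most $2\tau d^{-33}\le6d^{-2}G$.

*Step 4: the reweighting costs almost no norm.* We have

$$\nu'=(\nu-p^{-2}R\pi)+p^{-2}R(1+h)\pi,\qquad|1+h|\le1+h+2(|h|-1)_+ .$$

So the total variation of $\nu'$ is at most $R+X$, where

$$X=p^{-2}R\Big(\Big|\int h\,d\pi\Big|+2\int(|h|-1)_+\,d\pi\Big).$$

Let $\bar h(\theta)=\mathbb Eh(\theta)$. Lemma 2(a), with $a=\varepsilon$ and then with $a=\varepsilon\operatorname{sgn}\bar h$, gives

$$p^{-2}R\,\mathbb E\Big|\int h\,d\pi\Big|\le2m^{-9},\qquad p^{-2}R\int|\bar h|\,d\pi\le2m^{-9}.$$

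For fixed $\theta$, $h(\theta)$ is a sum of $n$ independent terms bounded by $p^2\tau/(RA_*)$, and

$$n\Big(\frac{p^2\tau}{RA_*}\Big)^2\le d^{-61+4+40+16}\le\frac1p .$$

Hoeffding's inequality gives $\mathbb E(|h-\bar h|-1)_+\le e^{-p/2}$. Together these bounds imply $\mathbb EX\le7m^{-9}$.

Multiply $\nu'$ by $R/(R+X)$. This restores the budget and changes the function by at most $X$ at every point.

*Step 5: comparison of sample sizes.* The expected optimal average loss on $m+n$ examples is at least $v$. Indeed, the average loss is the mean of the average losses over all subsets of size $m$, and a minimum of means is at least the mean of the minima.

Evaluate the rescaled network on all $m+n$ examples. Since $\ell$ is $1$-Lipschitz, (12), (13) and Steps 3–4 yield

$$(m+n)v\le m(v+\gamma)+n(v+\gamma-G/300)+9(m+n)m^{-9}.$$

Thus $\gamma\ge cd^{-72}\rho-9m^{-9}>d^{-74}\rho$, a contradiction. $\square$

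### C.4 Symmetry Breaking Produces Spread Filters

**Lemma 5.** *Suppose $v_R\ge1/(2p)$. With probability at least $1-4e^{-p}$, every $\nu\in\mathcal M_R$ with $\hat Q(\nu)\le M_R+d^{-76}\rho$ satisfies*

$$\nu(S\times\{\pm1\})<R/p^2\qquad\text{for all }S\in\mathcal S.$$

*Proof.* We first discretize the functions $A_\pi$. Each is an average of the functions $a_w(x)=\psi(w\cdot y^{(1)})\phi_w(x)$, which are bounded by $1$ and $2p^4$-Lipschitz in $w$.

Following Maurey's sampling argument, draw $4d^{82}$ independent points from $\pi$. Their empirical average has expected $L^1$ error at most $d^{-41}/2$. Round the points to a $d^{-46}$-net of $\mathbb S$, which can be chosen of size at most $(3d^{46})^p$. This produces a fixed family $\mathcal A$ of at most $\exp(d^{84})$ averages of the $a_w$, such that every $A_\pi$ is within $d^{-41}$ of a member in $L^1$.

For a set $S$ and a function $A$, let $\mathcal C(S,A)$ consist of those $\nu\in\mathcal N$ for which some probability measure $\pi$ on $S\times\{\pm1\}$ satisfies

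$$p^{-2}R\pi\le\nu,\qquad\|A_\pi-A\|_{L^1}\le d^{-41}.$$

We claim that, whenever $S\in\mathcal S$, $A\in\mathcal A$ and this class is nonempty,

$$\mathbb EM(\mathcal C(S,A))\ge v_R+d^{-74}\rho.\tag{14}$$

Let an orthogonal matrix $O$ act on all patches simultaneously. The map $w\mapsto Ow$ takes $\mathcal C(S,A)$ onto $\mathcal C(OS,A\circ O^{-1})$. The data distribution is invariant, so the infima over these two classes have the same law.

Choose deterministic orthogonal matrices $O_1,\dots,O_T$ with two properties.

1. Each $w_0\in\mathbb S$ lies within $1/p$ of $O_t(S\cup-S)$ for at most a fraction $m^{-20}$ of the indices $t$.
2. The average $T^{-1}\sum_tA\circ O_t^{-1}$ is uniformly within $d^{-42}$ of $A_{\pi_0}$.

Such a choice exists because finite averages approximate Haar measure uniformly over bounded equicontinuous families. For the first property, apply this to the rotations of a continuous $[0,1]$-valued function that equals $1$ within $1/p$ of $S\cup-S$ and vanishes beyond $2/p$. Its mean is at most $m^{-21}$. For the second, the Haar average of $a_{Ow}$ is $A_{\pi_0}$ for every $w$.

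On the *same* training set, choose $\nu_t\in\mathcal C(O_tS,A\circ O_t^{-1})$ within $\epsilon$ of the infimum, and let $\pi_t$ be its associated measure. Let $\bar\nu$ and $\bar\pi$ be the averages over $t$.

Then $\bar\nu\in\mathcal M_R$ and $p^{-2}R\bar\pi\le\bar\nu$. The first property makes $\bar\pi$ spread. The second property and (11) give $\|A_{\bar\pi}-A_*\|_{L^1}\le2d^{-41}$. Lemma 4 and convexity of $\hat Q$ now give

$$v_R+d^{-74}\rho\le\mathbb E\hat Q(\bar\nu)\le\mathbb EM(\mathcal C(S,A))+\epsilon .$$

Letting $\epsilon\to0$ proves (14).

Apply (8) to all pairs $(S,A)$, of which there are at most $\exp(d^3+d^{84})$, and use (6) and (9). With probability at least $1-4e^{-p}$, we have $D_R\le p\rho$ and

$$M(\mathcal C(S,A))>M_R+d^{-76}\rho$$

for all the nonempty classes.

On this event, a measure $\nu$ as in the lemma belongs to $\mathcal N$. If it gave mass at least $R/p^2$ to $S\times\{\pm1\}$, its normalized restriction to that set would place it in some $\mathcal C(S,A)$. This contradicts the last display. $\square$

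### C.5 Restoring the Target

Consider the event on which the following hold for every integer budget in $[d^{300},R_{\max}]$:

- the bound $D_R\le p\rho$;
- inequality (9);
- the conclusion of Lemma 5, if $v_R\ge1/(2p)$.

Its probability is at least $1-7me^{-p}\ge1-e^{-p/2}$. On it, Lemma 3 gives

$$M_{R_{\max}}<3/(4p).\tag{15}$$

Let $f$ be fully trained and satisfy (4). Put $R=\|f\|$, $R^*=\|f^*\|$, $R'=\lceil R+R^*\rceil$ and $\rho'=R'/\sqrt m$. Let $\nu\in\mathcal M_{R'}$ be the sum of the measures of $f$ and $-f^*$. Then $\hat Q(\nu)=\hat L(f)$.

Set $\lambda=(R-R^*)/R'$, so that $1-\lambda\le2d^{-300}$. For any $\nu_1\in\mathcal M_{R'}$, the function $f^*+\lambda f_{\nu_1}$ agrees on the training set with a network of norm at most $R$. Full training and convexity give

$$\hat Q(\nu)\le M_{R'}+d^{-80}\min(1,\rho')+2d^{-300}\big(\hat Q(0)-M_{R'}\big).\tag{16}$$

Since $\hat Q(\nu)\ge1/p$ and $\hat Q(0)\le1/2$, this implies $M_{R'}>3/(4p)$. Hence $R'\le R_{\max}$ by (15), and $v_{R'}\ge1/(2p)$ by (9).

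Next, $\mathbb E\ell'(\xi)=\mathbb E\xi=0$, so the zero function minimizes $Q$. Therefore $\hat Q(0)-M_{R'}\le2D_{R'}\le2p\rho'$, and (16) gives

$$\hat Q(\nu)\le M_{R'}+d^{-76}\rho' .$$

By Lemma 5, $\nu$ puts mass less than $R'/p^2\le2R/p^2$ on each $S\in\mathcal S$. The measure of $f$ is dominated by $\nu$, so it obeys the same bound.

Finally, $Q(\nu)\le d^{11}$, and so $\mathbb E|f|\le R^*+2d^{11}$. Since $\mathbb Ef=\frac{c_p}2(2R_+-R)$,

$$|2R_+-R|\le4\sqrt p\,(R^*+2d^{11})\le R/3 .$$

Thus $R_+\ge R/3$. $\square$

## D. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Work on the event of Section C.5. A constrained minimizer is fully trained. By (15), some network $g$ has $\hat L(g)<1/p$.

If $\hat L(f)\ge1/p$ and $\|f\|<R$, then $(1-\epsilon)f+\epsilon g$ is feasible for small $\epsilon>0$ and has smaller loss. So $\hat L(f)\ge1/p$ forces $\|f\|=R$. This proves the first part.

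For the second part, let $\nu\in\mathcal M_{R'}$ represent $f-f^*$, where $R'=\lceil R+\|f^*\|\rceil\le2R$. Then $D_{R'}\le2pR/\sqrt m\le2/p^2$, and

$$\hat L(f)\ge Q(0)-D_{R'}\ge\tfrac12\mathbb E\xi^2-2/p^2\ge1/p .$$

The target is feasible, so $\hat Q(\nu)\le\hat Q(0)$ and hence $Q(\nu)\le Q(0)+2D_{R'}$. By convexity and $\mathbb E\ell'(\xi)=0$, no function has test loss below $Q(0)$. $\square$

*Corollary 1.* The law of the returned network is rotation invariant, and so is property (5). Hence $\mathbb E\big[|F(y)/c_p-y|^2\,\mathbb I_{\mathcal E}\big]$ has the same value for every $y\in\mathbb S$. Its average over $y$ is at most $C\log^2m/p$ by (5). Summing over the patches of $x$ proves the claim. $\square$

## E. Proof of Theorem 3

Almost surely, $s_+-s_-=\nabla f$ and $|\nabla f|\le R$. Let $g'$ be an independent copy of $g$. For $0<t\le1$, the image

$$x_t=x_0+\eta(g\cos t+g'\sin t)$$

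has the same law as $x$. Put $h=\eta\sin t$. For a unit vector $u$, write $z=u\cdot x$ and $z'=u\cdot g'$. Then

$$|\sigma(u\cdot x_t)-\sigma(z)-hz'\,\mathbb I(z>0)|\le\tfrac12\eta t^2|u\cdot g|+h|z'|\,\mathbb I(|z|\le h|z'|).$$

The variable $z$ is independent of $z'$ and has density at most $1/(\eta\sqrt{2\pi})$. So the right side has expectation at most $2\eta t^2$. Summing over the units gives

$$h\sqrt{2/\pi}\;\mathbb E|\nabla f|\le2\mathbb E|f|+2\eta Rt^2 .$$

If $\mathbb E|f|\le\eta R$, optimize over $t$. Otherwise use $|\nabla f|\le R$. In both cases $\mathbb E|\nabla f|\le C\sqrt{R\,\mathbb E|f|/\eta}$, and therefore

$$\|s_+-s_-\|_{L^2}\le\sqrt{R\,\mathbb E|\nabla f|}\le CR\Big(\frac{\mathbb E|f|}{\eta R}\Big)^{1/4}.$$

On the other hand, $x$ is centered, so

$$\mathbb E\,(s_++s_-)\cdot x=\frac12\sum_i|a_i|\,\mathbb E|u_i\cdot x|\ge\frac{\eta R}{\sqrt{2\pi}} .$$

By Cauchy–Schwarz, $\|s_++s_-\|_{L^2}\ge\eta R/(\sqrt{2\pi}\,\|x\|_{L^2})$. Dividing the two bounds completes the proof. $\square$
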